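\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm, right=2.7cm, top=2.7cm]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pp}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\Ll}{{\mathcal L}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\singsupp}{singsupp}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Random tree Besov priors -- A short proof of sharp regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\textbf{Abstract.} A random tree Besov prior is a wavelet series whose non-zero coefficients are indexed by a Galton--Watson tree. Kekkonen, Lassas, Saksman and Siltanen found the exact Besov regularity of such a series and showed that its singular support is the random fractal generated by the tree. We give a short proof of their theorem. Both the loss of regularity at the critical index and the presence of a singularity at every point of the fractal follow from the divergence of one random sum. We obtain this divergence from the infinite mean of the sum by summing a geometric series. No martingales, second moments or limit theorems for branching processes are needed.

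\section{Introduction}

In a linear inverse problem one tries to recover a function $f$ from a noisy measurement
\begin{align*}
M=Af+\varepsilon\mathbb W,
\end{align*}
where $A$ is a known operator and $\mathbb W$ is white noise. The Bayesian approach supplements the data with a prior distribution for $f$. To judge whether a prior suits a given application one needs to know how rough its draws are and where their singularities lie.

Besov priors, which are wavelet series with independent coefficients, were proposed in \cite{LSS} as a discretisation-invariant way of modelling edges. The regularity of series of this type is studied in detail in \cite{HJV}. Kekkonen, Lassas, Saksman and Siltanen \cite{KLSS} keep only the coefficients that belong to a random tree, so that the singularities are confined to a fractal. Their priors have since been used as coefficients of elliptic equations \cite{SS,SH}, and a method for estimating the density of the tree from data is given in \cite{KT}. Pointwise regularity of a related model was studied earlier by Durand \cite{Durand}.

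The main result of \cite{KLSS}, Theorem 5 there, concerns a prior with smoothness parameter $s$ whose tree has growth rate $2^\gamma$. A draw lies in $B^t_{pp}$ for $t<s-\gamma/p$, it does not lie in $B^{s-\gamma/p}_{pp}$ when the tree is infinite, and its singular support equals the limit set of the tree. The first claim follows by taking an expectation. For the second, \cite{KLSS} uses the convergence of the Galton--Watson martingale and the positivity of its limit on the event of survival. These are combined with a Paley--Zygmund estimate, applied conditionally on the sizes of the generations. For the third claim the argument is transferred to the products of $f$ with cut-off functions.

In this paper we derive the second and third claims together from one elementary lemma. To each dyadic cube we attach the part of the critical Besov sum that comes from wavelets supported inside the cube. This sum has infinite mean, and it dominates a combination of independent copies of itself. The resulting inequality for its Laplace transform becomes linear when we take reciprocals, and iterating it shows that the sum diverges whenever the tree below the cube is infinite. Since the sum is local from the start, the same lemma identifies the singular support, including its points on the boundary of the domain.

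Laplace transforms are a standard tool for distributional recursions of this kind \cite{DL}. The closest result to our lemma that we know of is due to Alsmeyer and Meiners \cite[Lemma 6.2]{AM}, who start from the same type of inequality and also use the slope of the transform at the origin. Their bound involves the martingale limit, whose positivity has to be established separately. We avoid this by comparing the offspring generating function with a fractional linear one. This device is classical in the study of extinction times \cite{Agresti}, and similar bounds occur for percolation on trees \cite{Lyons92,Marchal}. The last step of the lemma is the usual fixed point argument for inherited properties \cite[Section 5.1]{LP}. The two easy parts of the theorem, namely regularity below the critical index and smoothness away from the fractal, are proved as in \cite{KLSS}.

Section \ref{Sec:Besov} fixes the notation for wavelets, Besov spaces and dyadic trees. In Section \ref{Sec:Fractals} we recall the priors, prove the lemma and the theorem, and finish with the dimension of the singular support.

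\section{Wavelet series in Besov spaces}\label{Sec:Besov}

\subsection{Besov spaces}

Fix integers $d,r\geq1$ and an exponent $1\leq p<\infty$, and let $\Ll=\{1,\dots,2^d-1\}$. We use an $r$-regular orthonormal wavelet basis of $L^2(\R^d)$,
\begin{align*}
\phi_k(x)=\phi(x-k),\qquad \psi^\ell_{jk}(x)=2^{jd/2}\Psi^\ell(2^jx-k),\qquad j\geq0,\ k\in\Z^d,\ \ell\in\Ll,
\end{align*}
where $\phi$ and $\Psi^\ell$ are $C^r$ functions supported in $[-L,L]^d$ for some integer $L$. For a series $g=\sum g_k\phi_k+\sum g^\ell_{jk}\psi^\ell_{jk}$ we put
\begin{align}\label{eq:norm}
\|g\|_t^p=\sum_k|g_k|^p+\sum_{j,k,\ell}2^{jp\left(t+\frac d2-\frac dp\right)}|g^\ell_{jk}|^p.
\end{align}
For $|t|<r$ the Besov space $B^t_{pp}=B^t_{pp}(\R^d)$ consists exactly of the sums of the series with $\|g\|_t<\infty$, and the coefficients are recovered by pairing $g$ with the basis functions, see \cite[Chapter 6]{Meyer} or \cite[Chapter 1]{Triebel}. The spaces grow as $t$ decreases. We also need the following two standard facts.
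\begin{itemize}
\item[(B1)] A compactly supported $C^r$ function belongs to $B^t_{pp}$ for all $t<r$.
\item[(B2)] If two elements of $B^t_{pp}$, $t>-r$, coincide in an open set $U$, then they have the same coefficient for every wavelet supported in $U$.
\end{itemize}
The second holds because the pairing with a wavelet is the limit of the pairings with its mollifications. The set $\singsupp_r(g)$ consists of the points having no neighbourhood in which $g$ coincides with a $C^r$ function.

As in \cite{KLSS}, we let \eqref{eq:norm} serve as the Besov norm for all $t<r$. This convention matters only when the critical index in Theorem \ref{Thm:main} is at most $-r$. The random series then need not converge as a distribution. It is regarded as a sequence of coefficients, and the conclusion of (B2) is taken as the meaning of `coincide in $U$'. The proofs are the same in both cases.

\subsection{Dyadic trees}

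The dyadic subcubes of $D=[0,1]^d$ are indexed by
\begin{align*}
\oT=\big\{(j,k)\,:\, j\geq0,\ k\in\{0,\dots,2^j-1\}^d\big\}.
\end{align*}
For a node $v=(j,k)$ we write $|v|=j$, $\psi_v^\ell=\psi^\ell_{jk}$ and $Q_v=2^{-j}(k+D)$. The interior of the closed cube $Q_v$ is denoted by $Q_v^\circ$. The children of $v$ are the $N=2^d$ nodes of level $j+1$ whose cubes lie in $Q_v$. This makes $\oT$ a tree with root $o=(0,0)$.

\section{Random functions with a fractal singular support}\label{Sec:Fractals}

We first recall the model of \cite[Definition 3]{KLSS}, in a form that attaches a random tree to every node.

\begin{definition}\label{Def:prior}
Let $s<r$, $\kappa>0$, $\gamma\in(-\infty,d\,]$ and $\beta=2^{\gamma-d}$. Take independent random variables $\xi_v$ and $X_v^\ell$, $v\in\oT$, $\ell\in\Ll$, where $\xi_v\in\{0,1\}$ equals $1$ with probability $\beta$ and $X_v^\ell$ has density proportional to $\exp(-|x|^p/(2\kappa^p))$. Let $T_v$ be the smallest set that contains $v$ and, together with any node, all of its children $w$ with $\xi_w=1$. With $T=T_o$, the series
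\begin{align*}
f=\sum_{v\in T,\ \ell\in\Ll}h_{|v|}X_v^\ell\psi_v^\ell,\qquad h_j=2^{-j\left(s+\frac d2-\frac dp\right)},
\end{align*}
is called a $B^s_{pp}$-random variable with wavelet density $\beta$.
\end{definition}

Note that $T_v\subset T$ whenever $v\in T$. The fractal generated by $T$ is
\begin{align*}
\tau=\bigcap_{j\geq0}K_j,\qquad K_j=\bigcup_{v\in T,\ |v|=j}Q_v.
\end{align*}
If $x\in\tau$, the nodes of $T$ whose cubes contain $x$ form an infinite subtree, which has an infinite branch by K\H{o}nig's lemma. Conversely, the cubes along an infinite branch of $T$ shrink to a point of $\tau$. In particular $\tau\neq\emptyset$ exactly when $T$ is infinite.

We denote
\begin{align*}
m=N\beta=2^\gamma,\qquad c=\E|X_o^1|^p\in(0,\infty),\qquad H(x)=1-(1-\beta x)^N,
\end{align*}
and let $\theta$ be the probability that $T$ is infinite. This happens if and only if $\xi_v=1$ and $T_v$ is infinite for some child $v$ of the root, and so $\theta=H(\theta)$. Observe also that
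\begin{align}\label{eq:monotone}
\frac{H(x)}x=\beta\sum_{i=0}^{N-1}(1-\beta x)^i\quad\text{is strictly decreasing on }(0,1].
\end{align}

The part of the critical Besov sum that can be seen inside $Q_v$ is measured by
\begin{align}\label{eq:S}
S_v=\sum_{w\in T_v\,:\ \supp\psi_w^1\subset Q_v^\circ}m^{|v|-|w|}\,|X_w^1|^p\ \in[0,\infty].
\end{align}
For $v=(j,k)$ the map $x\mapsto2^jx-k$ takes $Q_v$ onto $D$, and it carries the cubes and wavelet supports of the descendants of $v$ to those of the descendants of $o$. Hence $(S_v,T_v)$ is, up to this relabelling, a copy of $(S,T)$, where $S=S_o$. Below we use the conventions $0\cdot\infty=0$ and $e^{-\infty}=0$.

\begin{lemma}\label{Lem:S}
Let $\gamma\in(0,d\,]$. Then $\theta>0$, and almost surely $S_v=\infty$ for every node $v$ such that $T_v$ is infinite.
\end{lemma}

\begin{proof}
As $\oT$ is countable, it is enough to consider $v=o$. A node $(j,k)$ lies in $T$ with probability $\beta^j$, and its wavelets are supported in $Q_o^\circ$ if $L<k_i<2^j-L$ for all $i$. For large $j$, level $j$ therefore contributes at least $c\,(2^j-2L-1)^d\,2^{-jd}$ to $\E S$. This tends to $c$, and so $\E S=\infty$.

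Let $u(\lambda)=1-\E e^{-\lambda S}$, which is positive for all $\lambda>0$. From \eqref{eq:S} we have
\begin{align*}
S\geq\frac1m\sum_{|v|=1}\xi_vS_v,
\end{align*}
where the $2N$ variables on the right are independent. Since $\E e^{-\lambda\xi_vS_v/m}=1-\beta u(\lambda/m)$, it follows that
\begin{align}\label{eq:u}
u(\lambda)\geq H\big(u(\lambda/m)\big).
\end{align}
For $x\in(0,1]$ we have $(1-\beta x)^N\leq e^{-mx}\leq(1+mx)^{-1}$, that is, $1/H(x)\leq1+1/(mx)$. Applying this and \eqref{eq:u} $n$ times gives
\begin{align*}
\frac1{u(\lambda)}\leq1+\frac1{m\,u(\lambda/m)}\leq\dots\leq1+\frac1m+\dots+\frac1{m^{n-1}}+\frac1{m^n\,u(\lambda/m^n)}.
\end{align*}
Here $m>1$, so $m^n(1-e^{-\lambda S/m^n})\to\lambda S$, and Fatou's lemma yields $m^nu(\lambda/m^n)\to\infty$ because $\E S=\infty$. Thus $u(\lambda)\geq1-1/m$ for all $\lambda>0$.

As $\lambda\downarrow0$, $u(\lambda)$ tends to $a=\Pp(S=\infty)$. Hence $a>0$, and $H(a)\leq a$ by \eqref{eq:u}. The sum $S$ can diverge only if $T$ is infinite, so $\theta\geq a>0$. On the other hand $H(a)/a\leq1=H(\theta)/\theta$, and \eqref{eq:monotone} gives $a\geq\theta$. The events $\{S=\infty\}\subset\{T\text{ is infinite}\}$ thus have the same probability.
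\end{proof}

We can now prove \cite[Theorem 5]{KLSS}. The only property of the coefficient distribution that is used is $0<c<\infty$.

\begin{theorem}\label{Thm:main}
Let $f$ be as in Definition \ref{Def:prior} with $\gamma\in(0,d\,]$. The following statements hold almost surely.
\begin{itemize}
\item[(i)] $f\in B^t_{pp}$ for every $t<s-\gamma/p$.
\item[(ii)] If $\tau\neq\emptyset$, then $f\notin B^{s-\gamma/p}_{pp}$.
\item[(iii)] $\singsupp_r(f)=\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\sigma=s-\gamma/p$. The expected number of nodes of $T$ at level $j$ is $2^{j\gamma}$, so for $t<\sigma$
\begin{align*}
\E\|f\|_t^p=(N-1)\,c\sum_{j\geq0}2^{j\gamma}\,2^{-jp(s-t)}<\infty.
\end{align*}
Letting $t$ increase to $\sigma$ along a sequence proves (i).

The rest of the proof is deterministic. Fix a realisation for which (i) and the conclusion of Lemma \ref{Lem:S} hold. We claim that
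\begin{align}\label{eq:local}
\text{if $v\in T$ and $T_v$ is infinite, then no $g\in B^\sigma_{pp}$ coincides with $f$ in $Q_v^\circ$.}
\end{align}
Indeed, by (B2) such a $g$ would have the coefficient $h_{|w|}X_w^1$ for every wavelet $\psi^1_w$ appearing in \eqref{eq:S}. Since $2^{p(\sigma-s)}=1/m$, this would give $\|g\|_\sigma^p\geq m^{-|v|}S_v=\infty$. The case $v=o$ of \eqref{eq:local} proves (ii).

Let $x\in\tau$, and suppose that $f$ coincides with a $C^r$ function $g$ in a neighbourhood $U$ of $x$. After shrinking $U$ we may take $g$ to be compactly supported, so that $g\in B^\sigma_{pp}$ by (B1). There is an infinite branch of $T$ whose cubes shrink to $x$. A sufficiently deep node $v$ of this branch has $Q_v\subset U$ and $T_v$ infinite, which contradicts \eqref{eq:local}. Hence $\tau\subset\singsupp_r(f)$.

If $x\notin\tau$, then for some $n$ the point $x$ lies outside the closed set $K_n$. For $v\in T$ with $|v|\geq n$ we have $Q_v\subset K_n$, and $\psi_v^\ell$ is supported within distance $\sqrt d\,L2^{-|v|}$ of $Q_v$. Only finitely many terms of the series therefore meet a small ball around $x$, and $f$ is $C^r$ in that ball. This proves (iii).
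\end{proof}

Since \eqref{eq:local} involves only the interior of $D$, the theorem also holds for the restriction of $f$ to $D$, with Besov spaces and $C^r$ functions on $D$ defined by restriction from $\R^d$.

Together with the known dimension of $\tau$ \cite{Hawkes,MW}, the theorem gives \cite[Corollary 6]{KLSS}. The dimension played no part above. To keep the paper self-contained we include the classical argument for it, which tests $\tau$ against an independent percolation and goes back to Hawkes \cite{Hawkes} and Lyons \cite{Lyons90}.

\begin{corollary}
Let $f$ be as in Definition \ref{Def:prior}. If $\gamma\leq0$, then $\tau=\emptyset$ and $f\in C^r$ almost surely. If $\gamma\in(0,d\,]$, then $\singsupp_r(f)$ has Hausdorff dimension $\gamma$ with probability $\theta$ and is empty with probability $1-\theta$, where $\theta$ is the only solution of $\theta=H(\theta)$ in $(0,1]$.
\end{corollary}

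\begin{proof}
If $\gamma\leq0$, then \eqref{eq:monotone} gives $H(x)<mx\leq x$ on $(0,1]$. Hence $\theta=0$ and $f$ is almost surely a finite sum. For $\gamma>0$ the description of $\theta$ follows from Lemma \ref{Lem:S} and \eqref{eq:monotone}, and by Theorem \ref{Thm:main} it remains to find $\dim_H\tau$.

For $\alpha>\gamma$ the sum $\sum_{v\in T}2^{-\alpha|v|}$ has finite mean. The cubes of $T$ at any one level cover $\tau$, and so $\dim_H\tau\leq\gamma$ almost surely.

For $0<\alpha<\gamma$ let $T'$ be an independent tree with density $2^{-\alpha}$, and let $\tau'$ be its fractal. A set of diameter $\delta\in(2^{-j-1},2^{-j}]$ meets at most $3^d$ cubes of level $j$, so it meets $\tau'$ with probability at most $3^d(2\delta)^\alpha$. Summing over a cover, we see that a fixed compact set of dimension less than $\alpha$ almost surely misses $\tau'$. However, $T\cap T'$ is a random tree with density $2^{(\gamma-\alpha)-d}$. By Lemma \ref{Lem:S} it is infinite with positive probability, and in that case $\tau\cap\tau'\neq\emptyset$. Therefore $b=\Pp(\dim_H\tau\geq\alpha)>0$. The set $\tau$ is the union of independent scaled copies of itself, one for each child $v$ of the root with $\xi_v=1$. Thus $b=H(b)$, and so $b=\theta$. Letting $\alpha\uparrow\gamma$ completes the proof.
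\end{proof}

\end{document}
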